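# An Efficient Teacher Cannot Replace the Evaluation Oracle: Cryptographic Limits on Learning with Unspecified Attribute Values

Claude

*Autonomous unpublished manuscript*

## Abstract

Goldman, Kwek and Scott showed that an exactly learnable class remains learnable when examples have unspecified attribute values (UAV), provided that only $O(\log n)$ attributes are unspecified or the learner has an oracle for evaluating its hypotheses. We show, under cryptographic assumptions, that this proviso is needed even when the teacher is a linear-size circuit, answers arbitrary UAV membership queries, and reveals the target formula. The learner may output any efficiently evaluable hypothesis.

If unique signatures exist, then 3-CNF formulas with such teachers are not learnable in polynomial time with $n^\epsilon$ unspecified attributes. Assuming indistinguishability obfuscation and almost exponentially hard injective functions with almost linear-size circuits, the same holds with $\log^{1+\epsilon}n$ unspecified attributes. Assuming obfuscation and an exponentially hard injective function, we give a class for which the threshold is exactly $O(\log n)$. Finally, we show unconditionally that if the teacher of the representation-dependent UAV model also performs unit propagation, then learning DNF formulas becomes at least as hard as in the standard model.

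**Keywords:** unspecified attributes, exact learning, membership queries, 3-CNF formulas, cryptographic hardness

## 1 INTRODUCTION

Consider a manufacturer that publishes the rules saying which combinations of options can be built. Customers send in partly completed order forms. An expert reads each form and reports that every way of completing it is acceptable, that none is, or that it depends on the blank entries. An apprentice may read the rules, watch the expert, and ask about any forms he likes. Can he learn to do the expert's job?

This is the UAV model of Goldman, Kwek and Scott [12]. They proved that every class learnable with standard membership and equivalence queries is learnable in this model if counterexamples have $O(\log n)$ unspecified attributes. The bound can be dropped if the learner has UAV membership queries and an *evaluation oracle*, which classifies partial examples according to a given formula. They also removed the oracle for several hypothesis classes that are easy to evaluate.

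There is an easy reason why the oracle cannot always be removed. Classifying a partial example can be NP-hard, so a small classifier need not exist. But then the expert cannot exist either. The case of interest is an *efficient teacher*. Here a small classifier exists, the learner can query it on every input, and the underlying boolean function is learnable. We show that these three facts together are not enough.

Our main construction is a 3-CNF formula with a trapdoor that decides satisfiability under *every* partial assignment, although queries to the holder of the trapdoor do not teach anyone else to do so. If unique signatures exist, it shows that 3-CNF formulas with linear-size teachers cannot be learned with $n^\epsilon$ unspecified attributes (Theorem 5). The clause width is optimal, since 2-CNF formulas need no evaluation oracle.

We then reduce the number of unspecified attributes. Assuming indistinguishability obfuscation and one-way functions, it need only be proportional to the size at which planted, uniquely satisfiable 3-CNF formulas become too hard for the learner (Theorem 7). Under an almost exponential hardness assumption this is $\log^{1+\epsilon}n$ (Corollary 8). For a less natural class, obfuscation and an exponentially hard injective function show that the $O(\log n)$ bound of [12] is exactly right (Theorem 9).

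Goldman et al. also obtain an efficient teacher in a second way. In their RUAV model the teacher examines the terms of a DNF formula one at a time, and they prove that DNF formulas are then learnable. We show that extending this result to a teacher who also performs unit propagation would make DNF formulas learnable in the standard model (Theorem 10). For formulas of constant width the extension does hold (Theorem 11).

## 2 OUR LEARNING MODEL

We follow [12]. An example is a string $x\in\{0,1,*\}^n$, and a *completion* of $x$ replaces each $*$ by a bit. For a boolean function $f$ we write $f(x)=+$ if all completions satisfy $f$, $f(x)=-$ if none does, and $f(x)=\,?$ otherwise. For a target $f$ the oracles are as follows.

**UAV-MQ** returns $f(x)$ for any example $x$.

**UAV-EQ$_r$** takes a hypothesis $h$ and returns an example $x$ with at most $r$ unspecified attributes and $h(x)\ne f(x)$, or reports that there is none.

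**EV** takes a formula $g$ and an example $x$, and returns $g(x)$.

MQ and EQ denote the standard oracles. Clauses never contain complementary literals. Hence a CNF formula classifies $x$ as positive exactly when $x$ makes a literal of every clause true.

The size of a circuit is its number of wires, including input and output wires. A *teacher* for $f$ is a circuit that computes $f(x)$ for all $x\in\{0,1,*\}^n$. Let $\mathcal T_n$ be the class of 3-CNF formulas on $n$ attributes that have a teacher of size at most $n$. A formula with a larger teacher enters this class once enough irrelevant attributes are added.

A learner without an EV oracle must be able to classify examples by itself. Its hypotheses are therefore arbitrary circuits from $\{0,1,*\}^n$ to $\{+,-,?\}$. Our lower bounds hold for the following easier task.

A randomized algorithm *$r$-predicts* a class $\mathcal C_n$ if the following holds for every $f\in\mathcal C_n$ and every distribution on examples with at most $r$ unspecified attributes. Given the representation of $f$ (but not its teacher), labeled random examples, and the unrestricted UAV-MQ oracle, it outputs with probability at least $1/2$ a circuit with error at most $1/(2n)$.

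Replacing each equivalence query by a random sample, as in Angluin [1], gives the following.

**Observation 1** *A class that is exactly learnable in polynomial time from* UAV-MQ *and* UAV-EQ$_r$ *is $r$-predictable in polynomial time.*

For constant $k$, the $k$-CNF formulas are learnable from EQ alone with $k$-CNF hypotheses [1, 23]. Since 2-SAT is in P, Theorem 3 and Corollary 4 of [12] give the upper bounds with which our results should be compared.

**Observation 2** *The 3-CNF formulas are exactly learnable in polynomial time from* UAV-MQ *and* UAV-EQ$_r$ *if $r=O(\log n)$ or an* EV *oracle is supplied. The 2-CNF formulas are so learnable for every $r$ without an* EV *oracle.*

If P = NP then EV is computable in polynomial time, so a lower bound requires an assumption. All our cryptographic assumptions concern nonuniform adversaries. Logarithms are to base 2.

## 3 RELATED WORK

Birkendorf, Klasner, Kuhlmann and Simon [5] proved query lower bounds in the UAV model and separated the oracles obtained by bounding the number of unspecified attributes. In particular, allowing $\omega(\log n)$ more unspecified attributes makes a membership oracle strictly stronger. Bshouty and Wilson [8] continued the study of the model. In Sections 4 and 5 the learner has the strongest of these membership oracles and already knows the target, so the obstacle is purely computational. We know of no earlier lower bound in that setting with an efficient teacher.

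Knowledge compilation [11, 22] asks for a data structure that answers queries about a fixed formula. Selman and Kautz [22] showed that polynomial-size structures for clause entailment do not always exist unless $\mathrm{NP}\subseteq\mathrm{P/poly}$. This is the easy reason mentioned in the introduction. Khardon and Roth [16] showed that access to oracles can make otherwise hard reasoning tasks feasible. Our formulas have small compiled forms that cannot be found even with oracle access to them.

Cryptographic hardness of learning was developed by Kearns and Valiant [15]. Angluin and Kharitonov [2] used signatures and chosen-ciphertext security to make membership queries useless, and we borrow this idea. Dalmau [9] classified the learnability of quantified formulas. An unspecified attribute resembles a quantified variable, but a UAV learner may assign it a value, and may leave any other attribute unspecified instead. Our main task is to keep all of these queries easy for the teacher.

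Lemma 6 is the punctured programming argument that Sahai and Waters [21] used to construct short signatures. We also use the standard Tseitin and dual-rail encodings of circuits, and Reed–Solomon codes. Queries like those of the RUAV model appear as partial queries in constraint acquisition [4].

## 4 LEARNING 3-CNF FORMULAS WITHOUT AN EV ORACLE

Let $S:\{0,1\}^m\to\{0,1\}^d$ be a function. An *embedding* of $S$ is a triple $(f,E,X)$, where $f$ is a represented boolean function and $E$ and $X$ satisfy the following.

- $E$ is a circuit with one oracle gate. With $S$ as the oracle, it is a teacher for $f$.
- $X$ is a circuit that maps $\mu\in\{0,1\}^m$ and $j\in[d]$ to an example with fewer than $d$ unspecified attributes. This example is negative for $f$ if and only if $S(\mu)_j=0$.

If $E$ is small and $S$ has a small circuit, then $f$ has a small teacher. When we add irrelevant attributes to $f$, the examples $X(\mu,j)$ set them to 0.

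**Lemma 3** *For every polynomial-time algorithm $\mathcal A$ there is a randomized oracle algorithm $\mathcal B$, running in time polynomial in $n$, with the following property. Let $(f,E,X)$ be an embedding of $S$ in which $m$, $d$ and all sizes are at most $n$. Suppose that $f$, padded to $n$ attributes, lies in a class that $\mathcal A$ $d$-predicts. Then $\mathcal B^S(1^n,f,E,X)$ outputs a circuit $H$ with*
$$\Pr[H(\mu^*)=S(\mu^*)]\ge 1/4,$$
*where $\mu^*$ is uniform and independent of the run of $\mathcal B$.*

**Proof:** Run $\mathcal A$ on examples $X(\mu,j)$ with $\mu$ and $j$ uniform. Use $E^S$ to label them and to answer queries. Given the resulting hypothesis $h$, let $H(\mu)_j=0$ if and only if $h(X(\mu,j))=-$.

With probability at least $1/2$ the error of $h$ is at most $1/(2n)$. In that event $H(\mu)\ne S(\mu)$ for at most a fraction $d/(2n)\le1/2$ of all $\mu$. □

Suppose that $S(\mu)$ is the unique solution of a puzzle that anyone can check. A formula that simply expresses the check need not give an embedding. A query may leave half of $\mu$ unspecified and fix some wires inside the checker, and an oracle for $S$ is of no evident help in answering it. We will arrange that every query either determines $\mu$ or switches off so much of the checker that the rest is easy.

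A *puzzle system* has integers $m$ and $1\le K\le L$, an alphabet $\Sigma=\{0,1\}^\beta$, and the following parts.

- A circuit that maps each $\mu\in\{0,1\}^m$ to a codeword $a(\mu)=(a_1(\mu),\dots,a_L(\mu))\in\Sigma^L$.
- For each $K$-element set $I\subseteq[L]$, a circuit $D_I:\Sigma^I\to\{0,1\}^m$ such that $D_I(a(\mu)|_I)=\mu$ for all $\mu$.
- A 3-CNF formula $\psi_0$ and 2-CNF formulas $\psi_{i,\alpha}$ for $i\in[L]$ and $\alpha\in\Sigma$, all over the same $d$ *work variables*. We call $\psi_{i,\alpha}$ a *piece at position $i$*.

We require two properties.

**(P1)** For every $\mu$, the formula $\psi_0\wedge\bigwedge_{i}\psi_{i,a_i(\mu)}$ has exactly one satisfying assignment $S(\mu)$. A circuit, the *solver*, computes $S$.

**(P2)** A circuit $Q$ takes fewer than $K$ pieces at distinct positions and a partial assignment to the work variables. It decides whether some completion satisfies both $\psi_0$ and those pieces.

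The *size* of the system is the maximum of $m$, $d$, $L$, $|\Sigma|$, $\binom LK$, and the sizes of these circuits and formulas. Its *public part* is everything except the solver.

**Theorem 4** *From the public part of a puzzle system of size $s$, one can construct in time polynomial in $s$ an embedding $(\varphi,E,X)$ of $S$ in which $\varphi$ is a 3-CNF formula. In particular, $\varphi$ has a teacher of size polynomial in $s$.*

**Proof:** For each $K$-element set $I$, build a circuit $R_I$ that reads symbols $(\alpha_i)_{i\in I}$ and computes $\mu=D_I((\alpha_i)_{i\in I})$. It has an output for every pair $(i,\alpha)\in[L]\times\Sigma$, which is 1 exactly when $a_i(\mu)=\alpha$. Different circuits $R_I$ share no nodes.

Besides the work variables, $\varphi$ has a *control* $c_{i,\alpha}$ for each piece, and variables $z_{v,0},z_{v,1}$ for each node $v$ of each $R_I$. Let $\Gamma$ consist of the following clauses.

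1. $\overline{c_{i,\alpha}}\vee\overline{c_{i,\alpha'}}$, for all $i$ and $\alpha\ne\alpha'$.
2. $c_{i,\alpha}\to z_{v,p}$, whenever $v$ is an input node that holds a bit of the symbol at position $i$, and that bit of $\alpha$ is $p$.
3. $z_{u,p}\wedge z_{u',p'}\to z_{v,q}$, whenever gate $v$ has predecessors $u,u'$ and maps the values $p,p'$ to $q$. Gates with fewer inputs are treated alike.
4. $z_{v,1}\to c_{i,\alpha}$, whenever $v$ is an output node for $(i,\alpha)$.

These are Horn clauses with at most three literals. Define the 3-CNF formula
$$\varphi=\Gamma\wedge\psi_0\wedge\bigwedge_{i,\alpha}\ \bigwedge_{C\in\psi_{i,\alpha}}(\overline{c_{i,\alpha}}\vee C).$$
Write $C_\mu=\{c_{i,a_i(\mu)}:i\in[L]\}$. We need two facts about $\Gamma$.

First, in any assignment satisfying $\Gamma$, the true controls lie at distinct positions, and either there are fewer than $K$ of them or they form a set $C_\mu$. The positions are distinct by the clauses of type 1. Suppose there are true controls at all positions of a $K$-element set $I$, and feed their symbols to $R_I$. By induction, using types 2 and 3, $z_{v,p}$ is true whenever node $v$ has value $p$. Type 4 then makes all of $C_\mu$ true, where $\mu$ is the output of $D_I$. Type 1 makes all other controls false.

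Second, for every $\mu$ we can compute an assignment $\gamma_\mu$ that satisfies $\Gamma$ and whose true controls are exactly $C_\mu$. For each node $v$ of $R_I$, set $z_{v,p}=1$ if and only if $v$ has value $p$ on input $a(\mu)|_I$. Types 1–3 clearly hold. Type 4 holds because every $D_I$ returns the same $\mu$.

Let $X(\mu,j)$ agree with $\gamma_\mu$, set the $j$th work variable to 1, and leave the other work variables unspecified. By (P1), it has a satisfying completion if and only if $S(\mu)_j=1$.

We now describe $E$ on an arbitrary example $x$. It tests whether $x$ is positive by inspecting the clauses. It remains to decide whether $x$ has a satisfying completion. Since $\Gamma$ is Horn, forward chaining either shows that no completion satisfies $\Gamma$, in which case $x$ is negative, or finds the coordinatewise least assignment $\gamma$ to the $c$ and $z$ variables that agrees with $x$ and satisfies $\Gamma$. Outside $\Gamma$, the controls occur only negatively and the $z$ variables do not occur. Hence if any completion of $x$ satisfies $\varphi$, then one agreeing with $\gamma$ does. By the first fact there are two cases.

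**Case 1:** Fewer than $K$ controls are true in $\gamma$. Then $E$ applies $Q$ to their pieces and to the work variables specified in $x$.

**Case 2:** The true controls form a set $C_\mu$. Then $E$ recovers $\mu$ and asks the oracle for $S(\mu)$. By (P1), a satisfying completion exists if and only if $S(\mu)$ agrees with the work variables specified in $x$.

All of these computations take time polynomial in $s$. □

A *unique signature scheme* generates keys $(pk,sk)$ from a security parameter $\lambda$ in polynomial time, and has deterministic polynomial-time signing and verification algorithms. Messages have $\lambda$ bits, and signatures have a length determined by $\lambda$. For every generated key pair and every message, the verifier accepts the signer's signature and no other. No polynomial-size adversary with $pk$ and a signing oracle can sign an unqueried message with non-negligible probability. Constructions from RSA-type and Diffie–Hellman-type assumptions are given in [20, 18].

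**Theorem 5** *Assume that a unique signature scheme exists, and let $\epsilon>0$. Then every polynomial-time algorithm fails to $n^\epsilon$-predict $\mathcal T_n$ for all sufficiently large $n$.*

**Proof:** Fix a key pair. Let $\theta$ be the Tseitin 3-CNF formula stating that the verifier accepts. It has one variable for each input and gate of the verifier, and its satisfying assignments correspond bijectively to the accepted message–signature pairs. Let $u_1,\dots,u_\lambda$ be its message variables.

Take $m=K=L=\lambda$, $\Sigma=\{0,1\}$ and $a(\mu)=\mu$. For each occurrence $e$ of a variable $v$ in a clause of $\theta$, introduce new variables $y_{e,1},\dots,y_{e,\lambda}$, and write $y_{e,0}$ for $v$. The work variables are the variables of $\theta$ and these new ones. Obtain $\psi_0$ from $\theta$ by replacing each occurrence $e$ with $y_{e,\lambda}$, keeping its sign. Let
$$\psi_{i,\alpha}=(u_i=\alpha)\wedge\bigwedge_e\,(y_{e,i-1}\leftrightarrow y_{e,i}).$$
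Thus each variable is joined to each of its occurrences by a path, and every path needs a piece at every position.

The pieces selected by $\mu$ set the message to $\mu$ and equate every variable with its copies. So (P1) follows from the uniqueness of signatures. The solver signs $\mu$ and runs the verifier.

For (P2), note that some position $i$ has no piece. Merge variables into classes according to the equalities that are present. The class of $y_{e,\lambda}$ lies within $\{y_{e,i},\dots,y_{e,\lambda}\}$, so each class occurs at most once in $\psi_0$. The partial assignment and the conditions on the message variables merely prescribe values for some classes. Therefore a satisfying completion exists unless some class is prescribed both values, or all literals of some clause of $\psi_0$ are prescribed false. This is checked in polynomial time.

The system has size polynomial in $\lambda$. Put $\lambda=\lfloor n^\eta\rfloor$ for a small enough constant $\eta>0$. For large $n$, Theorem 4 gives an embedding of size at most $n$ with $d\le n^\epsilon$ and $\varphi\in\mathcal T_n$. The embedding is computed from $pk$ alone.

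Suppose that $\mathcal A$ $n^\epsilon$-predicts $\mathcal T_n$ for infinitely many $n$. A forger runs the algorithm $\mathcal B$ of Lemma 3, computing $S$ with the signing oracle. It then draws a uniform $\mu^*$ and reads a signature from $H(\mu^*)$. The probability that $\mu^*$ was queried is at most $\lambda^{O(1)}2^{-\lambda}$. So the forger succeeds with probability at least $1/4-o(1)$ for infinitely many $\lambda$, a contradiction. □

## 5 LEARNING WITH FEW UNSPECIFIED ATTRIBUTES

To reduce the number of unspecified attributes, we need a short public description of many small puzzles. We use two standard tools.

An *indistinguishability obfuscator* [3] is a randomized polynomial-time algorithm $\mathcal O$ such that $\mathcal O(1^\lambda,C)$ is always a circuit equivalent to $C$. For equivalent circuits of the same polynomial size, its outputs are computationally indistinguishable. Jain, Lin and Sahai [13] construct one from well-studied assumptions.

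A *puncturable pseudorandom function* is a polynomial-time family $F_k:\{0,1\}^\lambda\to\{0,1\}^\lambda$ with the following property. From $k$ and any fixed point $\mu^*$, one can efficiently derive a key $k^*$ that evaluates $F_k$ at all other points, and $(k^*,F_k(\mu^*))$ is computationally indistinguishable from $k^*$ paired with a uniform string. Such functions exist if one-way functions do [6, 7, 17].

Throughout this section we assume that an obfuscator and one-way functions exist.

Let $G$ be a circuit of size at most $\lambda$ that maps random bits to a pair $(y,w)$, and let $m\le\lambda$. Choose a random key $k$. For $\mu\in\{0,1\}^m$, padded with zeros, put
$$(y_\mu,w_\mu)=G(F_k(\mu)).$$
Let $P$ be an obfuscation of the circuit $\mu\mapsto y_\mu$. That circuit is first padded to a fixed polynomial size large enough for the proof below. The size of $P$ is $\lambda^{O(1)}$, with an exponent independent of $G$ and $m$.

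**Lemma 6** *For every constant $c$ there is a constant $c'$ such that the following holds for all large $\lambda$. Let $2^m\ge\lambda^{c+1}$. Suppose that a randomized oracle circuit of size $\lambda^c$, given $P$ and the oracle $\mu\mapsto w_\mu$, outputs a circuit $H$ with $\Pr[H(\mu^*)=w_{\mu^*}]\ge1/4$ for an independent uniform $\mu^*$. Then some circuit of size $\lambda^{c'}$ computes $w$ from $y$ with probability at least $1/8$, when $(y,w)$ is sampled by $G$.*

**Proof:** Draw $\mu^*$ first, and let $(y^*,w^*)=G(F_k(\mu^*))$. Run the oracle circuit, stopping if it queries $\mu^*$. Say that it *wins* if it is not stopped and $H(\mu^*)=w^*$. It wins with probability at least $1/4-\lambda^c2^{-m}\ge1/4-1/\lambda$. All the oracle answers it receives can be computed from $k^*$.

Now replace $P$ by an obfuscation of the circuit that returns $y^*$ on input $\mu^*$ and uses $k^*$ on all other inputs, padded to the same size. The two circuits are equivalent, so the winning probability changes negligibly.

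Next, replace $F_k(\mu^*)$ by a uniform string in the definition of $(y^*,w^*)$. The whole experiment can be run from $k^*$, $\mu^*$ and that string. So the winning probability again changes negligibly.

In the last experiment $(y^*,w^*)$ is a fresh sample of $G$, and $w^*$ is used only to decide whether the circuit wins. Running this experiment on input $y^*$ and returning $H(\mu^*)$ therefore finds $w^*$ with probability at least $1/4-o(1)$. Its cost is polynomial in $\lambda$, with an exponent depending only on $c$. Fixing its coins gives the required circuit. □

Let $t(\ell)\ge\ell$ be a nondecreasing, polynomially bounded integer function. We say that *planted 3-SAT is hard at size $t$* if there are circuits $G_\ell$ of size $\ell^{O(1)}$ with the following two properties.

- $G_\ell$ maps random bits to a pair $(\theta,w)$. Here $\theta$ is a conjunction of $t(\ell)$ disjunctions of three literals, with repetitions allowed, over a fixed set of at most $t(\ell)$ variables. The string $w$ is its only satisfying assignment.
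- For all large $\ell$, no circuit of size $2^\ell$ computes $w$ from $\theta$ with probability at least $1/8$.

The paths in Theorem 5 multiply the number of work variables by the length of the message. We now avoid them by using a code in which a constant number of symbols determines the rest.

**Theorem 7** *Assume that indistinguishability obfuscation and one-way functions exist, and that planted 3-SAT is hard at size $t$. For every polynomial-time algorithm $\mathcal A$ there is a constant $K$ such that, for all large $n$, $\mathcal A$ fails to $4t(K\lceil\log n\rceil)$-predict $\mathcal T_n$.*

**Proof:** The constants $\eta\in(0,1)$ and $K$ will be chosen below, in that order. Put
$$\lambda=\lfloor n^\eta\rfloor,\qquad b=\lceil\log\lambda\rceil,\qquad m=\ell=Kb,\qquad L=t(\ell).$$
Then $K\le L\le(\log\lambda)^{O(1)}$, and $G_\ell$ has size at most $\lambda$ for large $n$. Form $P$ from $G=G_\ell$. Thus $P(\mu)$ is a formula $\theta_\mu$ whose only solution is $w_\mu$.

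Regard $\mu$ as the coefficient vector of a polynomial $p_\mu$ of degree less than $K$ over $\mathrm{GF}(2^b)$. Fix distinct field elements $\xi_1,\dots,\xi_L$, and define
$$a_i(\mu)=\bigl(p_\mu(\xi_i),\ \text{the $i$th triple of literals of }\theta_\mu\bigr).$$
The codeword is computed using $P$. The circuit $D_I$ interpolates the first components.

The work variables are the variables of the formulas $\theta_\mu$, together with new variables $y_{i,1},y_{i,2},y_{i,3}$ for $i\in[L]$. So $d\le4L\le4t(K\lceil\log n\rceil)$. Let
$$\psi_0=\bigwedge_{i=1}^L(y_{i,1}\vee y_{i,2}\vee y_{i,3}).$$
If the second component of $\alpha$ encodes literals $(l_1,l_2,l_3)$, let $\psi_{i,\alpha}=\bigwedge_{j=1}^3(y_{i,j}\leftrightarrow l_j)$. Otherwise let the piece be empty.

The pieces selected by $\mu$, together with $\psi_0$, state that $\theta_\mu$ holds and determine every $y_{i,j}$. This gives (P1), with a solver that uses the key $k$.

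For (P2), fewer than $K$ pieces mention at most $6K$ variables. Try all assignments to these variables that agree with the given partial assignment and satisfy the pieces. The clauses of $\psi_0$ have disjoint sets of variables, so such an assignment extends to a solution unless, together with the partial assignment, it already falsifies one of them.

Once $n$ is large in terms of $K$, we have
$$|\Sigma|\le2^b(4L)^3\le\lambda^2\qquad\text{and}\qquad\binom LK\le L^K\le\lambda,$$
and the circuits $D_I$ and $Q$ have size at most $\lambda$. Hence the system has size $\lambda^{O(1)}$ *with an exponent independent of $K$*. We may therefore fix $\eta$, independently of $K$, so that for large $n$ Theorem 4 gives an embedding of size at most $n$ with $\varphi\in\mathcal T_n$.

Suppose that $\mathcal A$ $d$-predicts $\mathcal T_n$. The embedding is computed from $P$. The value $S(\mu)$ contains $w_\mu$ and is computed from $w_\mu$ and $P$. Thus Lemma 3 supplies the oracle circuit required by Lemma 6, of size $\lambda^c$ for a constant $c$ that depends on $\mathcal A$ but not on $K$.

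Take $c'$ from Lemma 6, and choose $K\ge\max(c+1,c')$. Then $2^m\ge\lambda^{c+1}$. For large $n$ we obtain a circuit of size $\lambda^{c'}\le2^\ell$ that solves the formulas sampled by $G_\ell$ with probability at least $1/8$, a contradiction. □

**Corollary 8** *Assume that indistinguishability obfuscation and one-way functions exist. Assume also that, for every $\delta\in(0,1)$ and all large $N$, some injective function on $N$ bits has a circuit of size $N^{1+\delta}$ and cannot be inverted with probability $1/8$ by circuits of size $2^{N^{1-\delta}}$. Then for every $\epsilon>0$, no polynomial-time algorithm $(\log n)^{1+\epsilon}$-predicts $\mathcal T_n$ for infinitely many $n$.*

**Proof:** Take such a function with $N=\lceil(\ell+1)^{1/(1-\delta)}\rceil$. Evaluate it on a uniform input. Output the Tseitin formula of its circuit with the output bits fixed, together with the values of all nodes. Injectivity makes this solution unique. A solver of size $2^\ell$ would give an inverter of size $2^\ell+\ell^{O(1)}\le2^{N^{1-\delta}}$.

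So planted 3-SAT is hard at a size $t(\ell)=O(\ell^{(1+\delta)/(1-\delta)})$. Choose $\delta$ with $(1+\delta)/(1-\delta)<1+\epsilon$ and apply Theorem 7. □

A candidate for this assumption is the ring-LWE function [19] with bounded errors and fixed public parameters that make it injective. The assumption is an average-case counterpart of the almost exponential hardness of satisfiability used in [14]. We do not assume that 3-SAT on $v$ variables needs time $2^{\Omega(v)}$.

Hardness of this order is necessary for the corollary. An algorithm for 3-SAT running in time $2^{v^{1-\delta}}$ would classify examples with $(\log n)^{1/(1-\delta)}$ unspecified attributes in polynomial time.

If the target need not be a 3-CNF formula, then the internal wires of the checker need not be attributes, and we obtain the exact threshold.

**Theorem 9** *Assume that indistinguishability obfuscation and one-way functions exist. Assume also that there are a polynomial-time injective function $g$ and a constant $\delta>0$ such that, for all large $d$, no circuit of size $2^{\delta d}$ inverts $g$ on uniform $d$-bit inputs with probability $1/8$. Then there is a class $\mathcal C_n$, with teachers of size $n$, that is exactly learnable in polynomial time from* MQ *alone in the standard model, and is $r(n)$-predictable in polynomial time if and only if $r(n)=O(\log n)$.*

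**Proof:** Let $W(\mu,w)$ be a circuit with $m+d$ inputs. Suppose that it has a self-delimiting description of at most $n$ bits, which includes $m$ and $d$. The attributes of the function $f_W$ are, in order, a bit $e$, an address of $\lceil\log n\rceil$ bits, $m$ pairs of controls, $d$ bits $w$, and irrelevant attributes.

If $e=1$, then $f_W$ is the addressed bit of the description of $W$, padded with zeros. If $e=0$, its value is given by the first of these rules that applies.

1. If some pair is $11$, the value is 0.
2. If some pair is $00$, the value is 1.
3. The pairs, each $10$ or $01$, spell a string $\mu$, and the value is $W(\mu,w)$.

Let $\mathcal C_n$ consist of those $f_W$ on $n$ attributes that have a teacher of size at most $n$. Standard membership queries read off $W$. Given $W$, examples with $O(\log n)$ unspecified attributes are classified by trying all completions.

For the lower bound, let $\mathcal A$ run in polynomial time. Take $\lambda$, $b$ and $m=Kb$ as in Theorem 7, and put $d=\lceil m/\delta\rceil$. Form $P$ from the sampler $G(w)=(g(w),w)$, with $g(w)$ encoded in a fixed number of bits. Let $W(\mu,w)=1$ exactly when $g(w)=P(\mu)$, which means $w=w_\mu$.

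We embed $S(\mu)=w_\mu$ in $f_W$. The example $X(\mu,j)$ sets $e$ and the address to zero, spells $\mu$, sets $w_j=1$, and leaves the rest of $w$ unspecified.

The circuit $E$ finds the largest and smallest values of $f_W$ on the completions of an example, treating each allowed value of $e$ separately. For $e=1$ it scans the description of $W$. For $e=0$ the function is nonincreasing in every control. So the maximum is attained with all unspecified controls set to 0, and the minimum with all of them set to 1. Once the controls are fixed, the function of $w$ is either constant or true only at $w_\mu$. If both settings spell strings, then no control was unspecified and the strings coincide. Thus one call to $S$ suffices.

All sizes are $\lambda^{O(1)}$ with an exponent independent of $K$. Choose $\eta$, $c$, $c'$ and $K$ as in Theorem 7. If $\mathcal A$ $d$-predicts $\mathcal C_n$ for a large $n$, then Lemmas 3 and 6 give an inverter of size $\lambda^{c'}\le2^m\le2^{\delta d}$, which is impossible. Finally $d=O(\log n)$, so any $r$ that is not $O(\log n)$ satisfies $r(n)\ge d$ infinitely often. □

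## 6 LEARNING UNDER THE RUAV MODEL WITH UNIT PROPAGATION

Negation exchanges DNF with CNF and "$+$" with "$-$", so we continue to use CNF targets. The RUAV teacher of [12] answers "$-$" if $x$ falsifies a clause, "$+$" if $x$ satisfies every clause, and "?" otherwise. Theorem 12 of [12] learns every CNF formula from this teacher.

A clause is *unit* under $x$ if one of its literals is unspecified and the others are false. *Unit propagation* repeatedly makes the remaining literal of a unit clause true. Whether it reaches a falsified clause does not depend on the order of the steps. If it does reach one, it still does so after more attributes are specified or more clauses are added.

In the *UP model* the teacher answers "$-$" whenever unit propagation from $x$ reaches a falsified clause, and otherwise answers as in the RUAV model. This teacher runs in polynomial time, and each of its "$+$" and "$-$" answers agrees with the UAV classification. The learner has membership and equivalence queries for the teacher's ternary function, and must identify that function.

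**Theorem 10** *If CNF formulas are exactly learnable in polynomial time in the UP model, then DNF formulas are exactly learnable in polynomial time from the standard* MQ *and* EQ *oracles. In both models the hypotheses may be arbitrary circuits.*

**Proof:** Let $f$ be an unknown DNF formula over $z_1,\dots,z_n$. We define a CNF formula $\varphi$ with *main* variables $a_{i,p}$, for $i\in[n]$ and $p\in\{0,1\}$, and $g_0,\dots,g_n$. It has one further variable $u$. Its clauses are as follows.

1. For each term of $f$, the clause $(\bigwedge a_{i,p})\to g_0$, where the conjunction ranges over the conditions $z_i=p$ of that term.
2. $g_{i-1}\wedge a_{i,p}\to g_i$, for all $i$ and $p$.
3. $a_{i,0}\wedge a_{i,1}\to g_n$, for all $i$.
4. $\overline{g_n}\vee u$ and $\overline{g_n}\vee\overline u$.
5. $v\vee u$ and $v\vee\overline u$, for every main variable $v$.

The four clauses on $g_n$ and $u$ are jointly unsatisfiable. So no example is positive, and propagation finds a falsified clause whenever $u$ is specified. By type 5, it also does so whenever a main variable is 0.

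In any other example, some main variables are 1 and all remaining variables are unspecified. Until $g_n$ becomes 1, no clause is falsified, and the only possible step sets the conclusion of a clause of type 1, 2 or 3. Once $g_n=1$, type 4 leads to a falsified clause. Thus the answer is "$-$" if forward chaining reaches $g_n$, and "?" otherwise. Forward chaining never sets a variable $a_{i,p}$. There are three cases.

**Case 1:** For some $i$, both $a_{i,0}$ and $a_{i,1}$ are 1. The answer is "$-$".

**Case 2:** Case 1 fails, and for some $i$ neither variable is 1. Then $g_{i-1}$ cannot lead to $g_i$. The clauses of type 1 have no effect on whether $g_n$ is reached, so we can answer without knowing $f$.

**Case 3:** For each $i$ exactly one variable $a_{i,z_i}$ is 1. A clause of type 1 yields $g_0$ if and only if $f(z)=1$. One standard membership query determines the answer.

To simulate equivalence queries, let $x(z)$ set each $a_{i,z_i}$ to 1 and leave everything else unspecified. It is negative if and only if $f(z)=1$. Given a hypothesis $h$, submit the circuit that accepts $z$ exactly when $h(x(z))=-$. Either this circuit computes $f$ and we are done, or a counterexample $z$ gives the counterexample $x(z)$ to $h$. A correct final hypothesis is converted in the same way. □

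The conclusion of Theorem 10 is false under the cryptographic assumptions of [2] and [10] taken together. The formula in the proof is unsatisfiable, so the difficulty lies in predicting which examples the teacher can refute. Long clauses are essential to the result.

**Theorem 11** *For constant $k$, the $k$-CNF formulas are exactly learnable in the UP model in polynomial time, with $O(n^k)$ equivalence queries and $O(n^{k+1})$ membership queries.*

**Proof:** Maintain two sets of clauses $U$ and $V$, each initially containing all clauses with at most $k$ literals. Both will always contain the clauses of the target $\varphi$. The hypothesis answers "$-$" if propagation on $U$ reaches a falsified clause. Otherwise it answers "$+$" if the example satisfies all of $V$, and "?" if not.

This hypothesis is correct on all negative examples and never wrongly answers "$+$". So a counterexample $x$ is of one of two kinds.

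If $x$ is positive and the hypothesis answers "?", delete from $V$ a clause that $x$ does not satisfy. It is not a clause of $\varphi$.

Otherwise the hypothesis wrongly answers "$-$". Go through the unspecified attributes of $x$, and give each a value if some value keeps the teacher's answer different from "$-$". Call the result $y$. No clause of $\varphi$ is falsified by $y$. Nor is any unit under $y$, because the propagated value would keep the answer different from "$-$", and so would have been acceptable when that attribute was tried. However, propagation on $U$ from $y$ still reaches a falsified clause. Hence some clause of $U$ is falsified or unit under $y$, and we may delete it.

Each counterexample costs at most $2n$ membership queries and deletes one of $O(n^k)$ clauses. □

## 7 CONCLUSION

Under the stated assumptions, an efficient teacher does not remove the need for the evaluation oracle of [12], even for 3-CNF formulas. In general it also does not allow the logarithmic bound on the number of unspecified attributes to be raised.

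Several questions remain. We do not know whether one-way functions alone suffice for Theorem 5. For 3-CNF formulas, Corollary 8 leaves open the range between $\log n$ and $(\log n)^{1+o(1)}$. It would also be interesting to know whether Theorem 5 holds for every NP-complete boolean constraint language. The usual gadget reductions do not immediately apply, since the learner may assign values to the auxiliary variables. Finally, can one learn from the teacher of Section 6 in polynomial time if only total examples must be classified?
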